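# Private and Non-private Uniformity Testing for Rankings with Arbitrary Independent Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniformity testing for rankings of $m$ items when the alternative may be any ranking obtained by sorting independent scores, with no assumption on the score distributions. Our main result is a local-to-global theorem for this class. If the joint positions of every 13 items are within $m^{-12}$ of uniform, then the whole ranking is within $(\ln m)^{-\Omega(1)}$ of uniform in total variation. Sufficiently accurate marginals of $r$ items improve this to $(\ln m)^{-\Omega(r)}$.

The theorem gives a tester for distance $\epsilon$ with time and sample complexity $m^{O(T)}$, where $T=2+\ln(1/\epsilon)/\ln\ln m$. For a fixed privacy budget, the same bound holds under local differential privacy. Conversely, for $1/m\le\epsilon\le(\ln m)^{-60}$, every locally private tester needs $m^{\Omega(T/\ln T)}$ users. Hence polynomially many users suffice exactly when $\epsilon\ge1/\mathrm{polylog}(m)$. Assuming that sparse noisy parity is hard, the same threshold governs polynomial-time testing without privacy. In contrast, $\mathrm{poly}(m/\epsilon)$ samples always suffice under central privacy if time is unrestricted.

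## 1 Introduction

A lottery, a shuffler or a randomized ranking system is often required to treat all items alike. Checking this from its outputs is a uniformity testing problem on a domain of size $m!$. Against unrestricted alternatives it takes order $\sqrt{m!}$ samples [14], so a useful tester must assume something about how the rankings are produced.

Busa-Fekete, Fotakis and Zampetakis [4] studied this problem with the auditing of ranking systems in mind. They gave private and non-private testers for the case where the alternative is a Mallows model. An auditor, however, seldom knows that a possible bias has this particular shape. This raises the question of how little one can assume while still testing efficiently.

We assume only a mechanism: every item receives a random score, independently of the others, and the items are sorted by score. The score distributions are unknown, may differ between items, and need not be smooth. This covers Plackett–Luce models, Thurstone models with any independent noise, sorting by faulty random keys, dice, and inverse riffle shuffles. The class has dimension about $e\,(m-1)!$ [1, 16], which is close to that of the set of all ranking distributions.

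Nevertheless, approximate uniformity in this class is decided by the positions of a few items at a time. Throughout, let
$$T=2+\frac{\ln(1/\epsilon)}{\ln\ln m}.$$
Thus $T$ is bounded exactly when $\epsilon\ge1/\mathrm{polylog}(m)$. For large $m$, constant confidence and a fixed privacy budget $\epsilon_0\le1$, our results are as follows.

- For independent scores, nearly uniform marginals of 13 items force the whole ranking to be nearly uniform (Subsection 4.1).
- Uniformity can be tested against the entire class in time $m^{O(T)}$ (Subsection 4.2). The number of items examined at a time is nearly optimal (Subsection 4.3).
- With unrestricted time, $\mathrm{poly}(m/\epsilon)$ samples suffice under central differential privacy (Section 5).
- Under local differential privacy, $m^{O(T)}$ users suffice. For $1/m\le\epsilon\le(\ln m)^{-60}$, $m^{\Omega(T/\ln T)}$ users are necessary, even with interaction (Section 6).
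- If sparse noisy parity is hard, there is no polynomial-time tester when $T\to\infty$ (Section 7).

These results are asymptotic. The constants and exponents are large, and we make no claim of practical efficiency.

## 2 Related Work

The closest work on testing is [4]. We borrow two of its ideas: comparing disjoint pairs of items, and privatizing binary statistics by randomized response. Rastogi et al. [15] test ranked data without a parametric model, but they measure distance through pairwise comparison probabilities. Our distance is total variation on whole rankings. The only earlier methods we know that apply to our problem are generic ones, namely collision counting [14] and search over a cover [18]. Both take exponential time.

The ranking laws of independent scores were studied by Babson et al. [1] and Turvey [16], who determined their dimension. Turvey also showed that nondegenerate Mallows models with $m\ge4$ lie outside the class. Different score distributions can produce an exactly uniform ranking, as permutation-fair dice show [8]. A tester therefore cannot proceed by checking that the score distributions are equal.

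For general distributions, marginals do not certify uniformity. There are exactly $r$-wise uniform families of only $m^{O(r)}$ permutations [12]. Our theorem is closer in spirit to that of Král' and Pikhurko [11], who show that patterns of length four force a permuton to be uniform. Their theorem concerns i.i.d. points in the square and convergence of pattern densities, and it does not give total variation bounds for independent scores. The scale $m^{-3/2}$ in our analysis is the one found for riffle shuffles by Bayer and Diaconis [2].

Our lower bounds rest on a new encoding of a hidden parity into independent scores. The steps from parity to hardness are known. They are the Parseval argument of [3], its use for local privacy [10], and reductions from noisy parity to latent variable models [13].

## 3 The Independent-Score Model, Testing and Differential Privacy

**The Independent-Score Model.** We write $\pi(i)$ for the position of item $i$ in $\pi\in\mathbb S_m$, and $\mathcal U$ for the uniform distribution on $\mathbb S_m$. We assume $m\ge16$.

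**Definition 1.** *An independent-score model is the law $P$ of the ranking $\pi(i)=\#\{l:X_l\le X_i\}$, where $X_1,\dots,X_m$ are independent with continuous distribution functions $F_1,\dots,F_m$.*

Scores with atoms are also covered, with ties broken at random or by a fixed priority. One replaces each atom by an interval and spreads its mass accordingly.

For $1\le r\le m$, let $\Delta_r(P)$ be the maximum, over sets $S$ of $r$ items, of the total variation distance between the laws of $(\pi(i))_{i\in S}$ under $P$ and under $\mathcal U$. Put $\Delta_0=0$. The sequence $\Delta_r$ is nondecreasing, and $\Delta_m(P)=d_{\rm TV}(P,\mathcal U)$. We also use $\chi^2(P)=\mathbb E_{\mathcal U}(dP/d\mathcal U-1)^2\ge4\,d_{\rm TV}(P,\mathcal U)^2$.

**Testing.** An $(\epsilon,\delta)$-tester receives i.i.d. rankings from an independent-score model $P$. It must accept with probability at least $1-\delta$ if $P=\mathcal U$. It must reject with probability at least $1-\delta$ if $d_{\rm TV}(P,\mathcal U)>\epsilon$.

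**Differential Privacy.** We take $0<\epsilon_0\le1$.

**Definition 2 (Central DP [6]).** *A tester is $\epsilon_0$-DP if replacing one input ranking changes the probability of each output by a factor of at most $e^{\epsilon_0}$.*

**Definition 3 (Local DP [9, 10]).** *Each user holds one ranking. The users exchange messages with an analyst, possibly over many rounds and with public randomness. The protocol is $\epsilon_0$-LDP if replacing one user's ranking changes the probability of each transcript by a factor of at most $e^{\epsilon_0}$.*

The letters $c,C$ and the symbols $\lesssim$, $O$, $\Omega$ refer to absolute positive constants. The number $m_0$ is a sufficiently large absolute constant.

## 4 Non-Private Uniformity Testing

### 4.1 From Marginals to the Whole Ranking

**Theorem 4.** *Let $m\ge m_0$, and let $P$ be an independent-score model with $\Delta_{13}(P)\le m^{-12}$. Then for every $0\le r\le m$,*
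$$\chi^2(P)\le 8m^{2r}\Delta_r(P)+(\ln m)^{-(r+1)/100}.$$
*In particular, $d_{\rm TV}(P,\mathcal U)\le(\ln m)^{-1/200}$.*

The proof is in Appendix A. After a change of scale, the average of the $F_i$ is the uniform distribution function on $[0,1]$. Then $\pi(i)/m$ equals $X_i$ up to noise of order $m^{-1/2}$. We measure the deviation of $F_i$ from the pointwise median of $F_1,\dots,F_m$ in units of this noise. The argument has three steps.

1. One-item marginals show that all deviations are $O((\ln m)^{-1/2})$.
2. At any given score, only $O(\lambda^{-0.95})$ items deviate by more than $\lambda$. Otherwise six disjoint pairs would be correlated when compared with a thirteenth item.
3. The part of $dP/d\mathcal U$ that involves $r$ items decays geometrically in $r$. Scale $\lambda$ costs about $\lambda$ times the number of items deviating at that scale, so it matters that $0.95<1$.

### 4.2 General Uniformity Testing Algorithm

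An *$r$-cell* is an event $\{\pi(i_1)=k_1,\dots,\pi(i_r)=k_r\}$ with distinct items and distinct positions. There are at most $m^{2r}$ such events, and each has probability $(m-r)!/m!$ under $\mathcal U$.

**Algorithm 1** Marginal Test

1. If $m<m_0$, set $r=m$. Otherwise set $r=\min\{m,\lceil200T\rceil\}$.
2. Set $\tau=\epsilon^2m^{-3r}/4$.
3. Estimate the probability of every $r$-cell to within $\tau/2$, with total failure probability at most $\delta$.
4. **If** every estimate is within $\tau/2$ of $(m-r)!/m!$ **then** Accept **else** Reject.

**Theorem 5.** *For all $\epsilon,\delta\in(0,1)$, Algorithm 1 is an $(\epsilon,\delta)$-tester against all independent-score models. Its time and sample complexity are $m^{O(T)}\ln(2/\delta)$.*

The proof is in Appendix B, which also shows that the same test rejects Mallows models that are $\epsilon$-far from uniform.

### 4.3 The Limits of Marginals

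The logarithm in Theorem 4 is unavoidable.

**Theorem 6.** *For $m\ge m_0$ and $13\le r\le(\ln m)/40$, there is an independent-score model $P$ with*
$$\Delta_r(P)\le m^{-6r}\qquad\text{and}\qquad d_{\rm TV}(P,\mathcal U)\ge(\ln m)^{-Cr\ln r}.$$

So the exponent in the last term of Theorem 4 is optimal up to a factor $O(\ln r)$. The construction, in Appendix C, gives a few items rapidly oscillating score densities. The noise in the positions erases the oscillations of every proper subset of these items. For the full set the frequencies cancel, and a correlation survives. The items thus behave like the bits of a parity, although their scores are independent.

## 5 Uniformity Test with Central Differential Privacy

If running time is ignored, small $\epsilon$ causes no difficulty. The next statement follows from a standard covering argument, given in Appendix D. We include it for comparison and have not optimized it.

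**Theorem 7.** *For all $\epsilon\in(0,1)$ there is an $\epsilon_0$-DP $(\epsilon,1/3)$-tester against all independent-score models that uses $O\big(m^3\epsilon^{-3}\ln(m/\epsilon)+1/(\epsilon\epsilon_0)\big)$ samples.*

## 6 Uniformity Test with Local Differential Privacy (LDP)

Algorithm 1 needs only the probabilities of fixed events. Each user can therefore be assigned one cell and report its indicator by randomized response. The exponent obtained in this way is nearly optimal among all local protocols.

**Theorem 8.**

1. *For all $\epsilon,\delta\in(0,1)$ there is a non-interactive $\epsilon_0$-LDP $(\epsilon,\delta)$-tester against all independent-score models with $m^{O(T)}\epsilon_0^{-2}\ln(2/\delta)$ users. Each user sends one bit, and no public randomness is needed.*
2. *Let $m\ge m_0$ and $1/m\le\epsilon\le(\ln m)^{-60}$. Every $\epsilon_0$-LDP $(\epsilon,1/3)$-tester against this class needs $m^{\Omega(T/\ln T)}/\epsilon_0$ users.*

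The proof is in Appendix E. For fixed $\epsilon_0$, polynomially many users thus suffice if and only if $\epsilon\ge(\ln m)^{-O(1)}$. At $\epsilon=1/m$, local privacy requires $m^{\Omega(\ln m/(\ln\ln m)^2)}$ users, while central privacy requires only polynomially many samples.

## 7 Computational Lower Bound

We use the decision form of sparse parity with noise [7]. For parities of size $q$, the best known algorithms take time $m^{\Theta(q)}$ [17].

**Assumption 9.** *Let $q(m)\le\ln m$ be computable in time $\mathrm{poly}(m)$ and tend to infinity. No randomized $\mathrm{poly}(m)$-time algorithm distinguishes uniform samples $b\in\{\pm1\}^m$ from samples with density $1+\frac12\prod_{i\in S}b_i$, with success probability $2/3$ for all large $m$ and every unknown set $S$ of size $q(m)$.*

**Theorem 10.** *Suppose Assumption 9 holds. Let $\epsilon(m)=(\ln m)^{-\omega(1)}$ be computable in time $\mathrm{poly}(m)$. Then no $(\epsilon,1/3)$-tester against all independent-score models runs in time $\mathrm{poly}(m)$.*

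The proof is in Appendix F.

## 8 Conclusion and Future Work

Independence of the scores is enough structure for polynomial-time uniformity testing, down to inverse polylogarithmic distance. Below that distance the problem remains statistically easy. It becomes superpolynomial under local privacy and, conditionally, in running time.

We do not know whether 13 can be replaced by 2 in Theorem 4. It also remains to close the gap between $T$ and $T/\ln T$, and to find the optimal polynomial for constant $\epsilon$.

# Supplementary Material

## A Proof of Theorem 4

Applying $\frac1m\sum_iF_i$ to every score leaves the ranking unchanged almost surely. We may therefore assume that the scores lie in $[0,1]$ and that
$$\textstyle\sum_iF_i(x)=mx.\tag{1}$$
Then $F_i$ has a density $f_i\le m$. Put $g_i=f_i-1$, so that $\sum_ig_i=0$. For an interval $I$, we write $F_i(I)$ for its mass.

Let $U_1<\dots<U_m$ be uniform order statistics. The density $L=dP/d\mathcal U$ is
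$$L(\pi)=\mathbb E\prod_if_i(U_{\pi(i)})=\sum_{S\subseteq[m]}L_S(\pi),\qquad L_S(\pi)=\mathbb E\prod_{i\in S}g_i(U_{\pi(i)}).\tag{2}$$
Write $L_r=\sum_{|S|=r}L_S$. Norms and inner products of functions on $\mathbb S_m$ are taken in $L^2(\mathcal U)$.

Let $F_*(x)$ be the median of $F_1(x),\dots,F_m(x)$, taking the midpoint when $m$ is even. It is a Lipschitz distribution function, with density $f_*$. Define
$$H_i=\sqrt m\,(F_i-F_*),\qquad N(\lambda)=\max_x\#\{i:|H_i(x)|>\lambda\}.$$
The hypotheses of Theorem 4 are in force throughout this appendix.

### A.1 All deviations are small

**Claim 11.** *For all $i$ and $x$, $|F_i(x)-x|\lesssim(m\ln m)^{-1/2}$. Hence $|H_i(x)|\lesssim(\ln m)^{-1/2}$.*

*Proof.* Given $X_i=x$, the variable $\pi(i)-1$ is a sum of independent Bernoulli variables with means $F_l(x)$, $l\ne i$. By (1) and Hoeffding's inequality,
$$\mathbb P\big(|\pi(i)-mx|\ge1+t\sqrt m\ \big|\ X_i=x\big)\le2e^{-2t^2}.\tag{3}$$
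Taking $t=1$ and using $\Delta_1\le1/m$, we get $F_i(I)\lesssim|I|$ whenever $|I|\ge m^{-1/2}$. Summing (3) over intervals of length $m^{-1/2}$ then gives
$$|F_i(x)-\mathbb P(\pi(i)\le mx)|\le\mathbb P\big(|\pi(i)-mX_i|\ge m|X_i-x|\big)\lesssim m^{-1/2}.$$
Thus $|F_i(x)-x|\lesssim m^{-1/2}$ for all $i$ and $x$.

We gain the logarithm by deconvolution. Fix an even Schwartz probability density $\kappa$ whose Fourier transform is supported in $[-1,1]$. Let $\theta=10/\sqrt{\ln m}$, let $\kappa_\theta(y)=\kappa(y/\theta)/\theta$, and let $\varphi$ be the distribution function of $\kappa_\theta$.

Fix $x_0\in\mathbb R$ and put $v=\max\{x_0(1-x_0),0\}$. Define $\psi$ by $\psi(-\infty)=0$ and $\widehat{\psi'}(\xi)=\hat\kappa(\theta\xi)e^{v\xi^2/2}$. Then $\mathbb E\psi(y+\sqrt vZ)=\varphi(y)$ for a standard normal $Z$. On the support of $\widehat{\psi'}$ we have $e^{v\xi^2/2}\le m^{1/800}$. So every fixed Schwartz seminorm of $\psi'$ and of $\varphi'$ is $O(m^{0.01})$.

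Put $Y=(\pi(i)-mx_0)/\sqrt m$ and $y=\sqrt m(x-x_0)$, and condition on $X_i=x$.

- If $|y|\le m^{0.1}$, then $Y$ has mean $y+O(m^{-1/2})$ and variance $v+O(m^{-0.4})$. The third absolute moments of its centered summands add up to at most $m^{-1/2}$. Lindeberg's replacement argument gives $\mathbb E[\psi(Y)\mid X_i=x]=\varphi(y)+O(m^{-0.3})$. These $x$ have $F_i$-mass $O(m^{-0.4})$.
- If $|y|>m^{0.1}$, then (3) and the seminorm bounds show that $\mathbb E[\psi(Y)\mid X_i=x]$ and $\varphi(y)$ are both within $O(1/m)$ of $\mathbf 1\{y>0\}$.

Hence $\mathbb E\psi(Y)=\int\varphi(y)\,dF_i(x)+O(m^{-0.7})$. The same holds for i.i.d. uniform scores, and the two left-hand sides differ by $O(m^{0.01}\Delta_1)$.

Let $G(u)=\sqrt mF_i(u/\sqrt m)-u$ on $[0,\sqrt m]$, and $G=0$ elsewhere. Subtracting the two identities and integrating by parts gives $\|\kappa_\theta*G\|_\infty\lesssim m^{-0.2}$, since $x_0$ was arbitrary.

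We finish with Esseen's smoothing argument. Let $\gamma=\max|G|$, and choose $a$ with $\int_{|y|>a}\kappa\le1/4$. Note that $G'\ge-1$. If $G(u)=\gamma$, then $G\ge\gamma-2a\theta$ on $[u,u+2a\theta]$, and so $(\kappa_\theta*G)(u+a\theta)\ge\gamma/2-2a\theta$. If $G(u)=-\gamma$, the same argument applies to the left of $u$. Thus $\gamma\lesssim\theta$. ∎

### A.2 Few items deviate at the same place

**Claim 12.** *$N(\lambda)\lesssim\lambda^{-0.95}$ for all $\lambda>0$.*

*Proof.* Let $K=\sup_\lambda\lambda^{0.95}N(\lambda)$, which is finite. We may assume $K\ge10^5$. Choose $\lambda$ and $x_0$ such that at least $Q/2$ items have $|H_i(x_0)|>\lambda$, where $Q=K\lambda^{-0.95}$. Then $Q\le2m$, and
$$m^{-1.06}\le\lambda\lesssim(\ln m)^{-1/2}.\tag{4}$$
Reflecting all scores preserves the hypotheses. So we may assume that at least $Q/4$ items have $H_i(x_0)>\lambda$. Call these the *upper* items.

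*Discarding items with large deviations nearby.* Let
$$W=\{x\in[0,1]:\sqrt m\,|x-x_0|\le20\lambda^{-0.05}\},\qquad\Lambda=A\lambda^{0.45},$$
where $A$ is a large absolute constant. Call item $i$ *bad* if $\max_W|H_i|>\Lambda$. If $\Lambda\ge1$, there are no bad items.

Otherwise, Claim 11 gives $F_*(W)\lesssim\lambda^{-0.05}/\sqrt m$. Take a grid of $O(\lambda^{-0.05}/\Lambda)$ points in $W$, including its endpoints, such that $F_*$ increases by at most $\Lambda/(2\sqrt m)$ between neighbors. By monotonicity of $F_i$, a bad item has $|H_i|>\Lambda/2$ at some grid point. So the number of bad items is at most
$$C\lambda^{-0.05}K\Lambda^{-1.95}=CA^{-1.95}K\lambda^{-0.9275}\le Q/100.$$

*Choosing pairs.* At least $m/2$ items $l$ have $F_l(x_0)\le F_*(x_0)$. For each of them, let $t_l$ be the first point at which $F_l$ reaches $F_*(x_0)+\lambda/(2\sqrt m)$. This level is below 1 because upper items exist. Let $x_1$ be a median of the $t_l$, and let $I=[x_0,x_1]$. By Claim 11, $|I|\le m^{-1/2}$, so $I\subseteq W$.

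Put $n=\lfloor Q/40\rfloor\le m/20$. Choose $n$ disjoint pairs $(i_a,i'_a)$ of items that are not bad, with $i_a$ upper and $t_{i'_a}\ge x_1$. Let $B$ be the set of unpaired items, and let $d_a=F_{i_a}-F_{i'_a}$. At least $m/4-n\ge m/5$ items of $B$ have $t_l\le x_1$. Therefore
$$d_a\ge\frac{\lambda}{2\sqrt m}\ \text{ on }I,\qquad\sum_{j\in B}F_j(I)\ge\frac{\lambda\sqrt m}{10}.\tag{5}$$
Since no paired item is bad, on $W$ we have
$$m\sum_ad_a^2\le2\int_0^\Lambda2uN(u)\,du\lesssim K\lambda^{0.4725}.\tag{6}$$

*A statistic of 13 items.* Let $e_6$ be the elementary symmetric polynomial of degree 6, and let $w(k)=\mathbf 1\{|k-mx_0|\le10\sqrt m\}$. For $j\in B$ put
$$D^j_a=\mathbf 1\{\pi(i_a)<\pi(j)\}-\mathbf 1\{\pi(i'_a)<\pi(j)\},$$
and define
$$\Gamma=\sum_{j\in B}\mathbb E\big[w(\pi(j))\,e_6(D^j_1,\dots,D^j_n)\big].$$
Each monomial depends on the positions of 13 items. Its mean under $\mathcal U$ is zero, as one sees by swapping the two items of a pair. Hence
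$$\Gamma\le2mn^6\Delta_{13}\le2n^6m^{-11}.\tag{7}$$

For a lower bound, condition on $X_j=x$. Let $c_a\in\{0,1,2\}$ be the number of scores of pair $a$ below $x$. Put $c_*=0$ if $x\le1/2$, and $c_*=2$ otherwise. By Claim 11, $q_a=\mathbb P(c_a=c_*)\ge1/5$. Define
$$y_a=d_a(x)\,\mathbf 1\{c_a=c_*\}/q_a,\qquad\tilde w=w(\pi(j)+6-6c_*).$$
Let $S$ be a set of six pairs, and let $Z_S$ count the scores below $x$ outside these pairs. By independence,
$$\mathbb E\Big[w(\pi(j))\prod_{a\in S}D^j_a\,\Big|\,x\Big]=\mathbb E\,w(Z_S+7)\prod_{a\in S}d_a(x)=\mathbb E\Big[\tilde w\prod_{a\in S}y_a\,\Big|\,x\Big].$$
The weight $\tilde w$ is nonnegative and does not depend on $S$. Summing over $S$ gives
$$\Gamma=\sum_{j\in B}\int\mathbb E[\tilde w\,e_6(y)\mid x]\,dF_j(x).$$

Write $p_k=\sum_ay_a^k$, so that $|p_k|\le p_2^{k/2}$ for $k\ge2$. By Newton's identities, $720e_6-p_1^6$ is a bounded linear combination of terms of size at most $|p_1|^bp_2^{(6-b)/2}$ with $b\le4$. Young's inequality then gives
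$$e_6(y)\ge c\,p_1^6-C\,p_2^3.$$
We use this inequality on $W$, and a crude bound outside $W$.

- For $x\in I$, with probability at least $1/2$ we have $\tilde w=1$ and $c_a=c_*$ for at least $n/10$ pairs. By (5), the positive term contributes at least $c\,m^{-5/2}n^6\lambda^7$.
- By (1) and (3), $\sum_j\int\mathbb E[\tilde w\mid x]\,dF_j\lesssim\sqrt m$. By (6), the negative term costs at most $Cm^{-5/2}K^3\lambda^{1.4175}$.
- Outside $W$, the same weight integrates to $O(\sqrt m\exp(-\lambda^{-0.1}))$, and $|e_6(y)|\lesssim n^6m^{-3}$.

Combining these bounds with (7), we obtain
$$n^6\lambda^7\lesssim K^3\lambda^{1.4175}+n^6\big(\exp(-\lambda^{-0.1})+m^{-8.5}\big).$$
By (4), the last term is $o(n^6\lambda^7)$ as $m\to\infty$. Also $n^6\lambda^7\gtrsim K^6\lambda^{1.3}$. It follows that $K\lesssim1$. ∎

### A.3 From rankings to words

Let $M=2m$, and let $V_1<\dots<V_M$ be uniform order statistics. For bounded functions $u^1,\dots,u^r:[0,1]\to\mathbb R^m$, define
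$$[u^1,\dots,u^r]^2=m^{-r}\sum_{1\le k_1<\dots<k_r\le M}\ \sum_{i_1,\dots,i_r\in[m]}\Big(\mathbb E\prod_{j=1}^ru^j_{i_j}(V_{k_j})\Big)^2 .$$
This is the Euclidean norm of a multilinear expression, so it obeys the triangle inequality in each argument. The next claim is a decoupling inequality in the spirit of [5].

**Claim 13.** *For $1\le r\le m$, $\|L_r\|\le e^{2r}[g,\dots,g]$, where $g=(g_i)_i$ appears $r$ times.*

*Proof.* Fix $t\in[0,1]$. Make $M$ independent draws, each consisting of a uniform label $i\in[m]$ and a score with density $1+tg_i$. Each score is marginally uniform. Listing the labels by increasing score gives a word $\omega\in[m]^M$. Its density with respect to the uniform word is
$$\mathbb E\prod_k\big(1+tg_{\omega_k}(V_k)\big)=\sum_rt^r\tilde L_r(\omega).$$
Since $\sum_ig_i=0$, terms indexed by different sets of positions are orthogonal. So $\|\tilde L_r\|=[g,\dots,g]$.

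We turn the word into a ranking as follows. Number its letters in a uniformly random order. By exchangeability, we may regard this as the order in which they were drawn. Item $i$ takes the first draw with label $i$ among draws $1,\dots,m$. If there is none, it takes draw $m+i$. Rank the items by the places of their draws in the word.

Given the first $m$ labels, the chosen scores are independent. Their densities are $1+tg_i$ for the labels that appeared, and $1$ for the others. By (2), the ranking has density $\sum_rt^r\alpha_rL_r$, where $\alpha_r$ is the probability that $r$ given labels all appear in $m$ draws. Requiring each of them to appear exactly once gives
$$\alpha_r\ge\frac{m!}{(m-r)!\,m^r}\Big(1-\frac rm\Big)^{m-r}\ge e^{-2r}.$$

This random map does not depend on $t$, and it sends the uniform word to $\mathcal U$. It therefore acts on densities as a conditional expectation, which is a contraction in $L^2$. Comparing coefficients of $t^r$ gives $\alpha_r\|L_r\|\le\|\tilde L_r\|$. ∎

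### A.4 Geometric decay

**Claim 14.** *For $1\le r\le m$, $[g,\dots,g]\le\big(C(\ln m)^{-1/100}\big)^r$.*

*Proof.* Let $h_i=f_i-f_*$. The vector $g(x)$ is the orthogonal projection of $h(x)$ onto the vectors with zero sum. Hence $[g,\dots,g]\le[h,\dots,h]$.

For dyadic $\lambda$, put $h_i^\lambda=h_i\mathbf 1\{\lambda<|H_i|\le2\lambda\}$. Since $h_i=0$ almost everywhere on $\{H_i=0\}$, we have $h=\sum_\lambda h^\lambda$. By Claim 11, only scales $\lambda\lesssim(\ln m)^{-1/2}$ occur. Write $N_\lambda=\lambda^{-0.95}$.

*Step 1: one scale.* Call a vector $z\in\mathbb R^m$ *$b$-bounded* if $\max_i|z_i|\lesssim b$ and $\sum_i|z_i|\lesssim N_\lambda b$. Such a vector has $\sum_iz_i^2\lesssim N_\lambda b^2$. We show that for every bounded, integrable, unimodal $\beta\ge0$,
$$\Big(\int\beta h_i^\lambda\Big)_i\ \text{ is }\ \frac{\lambda}{\sqrt m}\|\beta\|_\infty\text{-bounded},\tag{8}$$
$$\Big(\int\beta|h_i^\lambda|\Big)_i\ \text{ is }\ \Big(\|\beta\|_1+\Big(\frac\lambda{\sqrt m}+\frac1m\Big)\|\beta\|_\infty\Big)\text{-bounded}.\tag{9}$$
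By integrating over superlevel sets, it suffices to treat the indicator of an interval $[a,b]\subseteq[0,1]$.

The primitive of $h_i^\lambda$ is $A_i=m^{-1/2}\operatorname{sign}(H_i)\min\{(|H_i|-\lambda)_+,\lambda\}$. It is at most $\lambda/\sqrt m$ in absolute value. By Claim 12, at each point only $O(N_\lambda)$ of the $A_i$ are nonzero. This proves (8).

Since $h_i\ge-f_*$, we have
$$\int_a^b|h_i^\lambda|\le|A_i(a)|+|A_i(b)|+2\int_a^bf_*\mathbf 1\{|H_i|>\lambda\}.$$
Claim 12 and (1) give $|F_*(x)-x|\le m^{-3/2}\sum_i|H_i(x)|\lesssim m^{-3/2}$. So $F_*([a,b])\le b-a+O(1/m)$, and (9) follows from Claim 12.

*Step 2: one gap.* Take $n\le M$ uniform points in a subinterval of $[0,1]$ of length $z$. Let $\beta_k$ be the density of the $k$-th smallest, and put $\rho=n/(Mz)$. We show that
$$\frac1m\sum_{k=1}^n\sum_i\Big(\int\beta_kh_i^\lambda\Big)^2\lesssim N_\lambda\lambda^2\ln(1/\lambda)\,(1+\rho)^2.\tag{10}$$

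Let $k'=\min\{k,n+1-k\}$. The beta density $\beta_k$ is unimodal, with $\|\beta_k\|_\infty\lesssim m\rho/\sqrt{k'}$. By (8), the $k$-th vector in (10) is $\lambda\rho\sqrt{m/k'}$-bounded. So the terms with $k'\ge\lambda^2m$ contribute $O(N_\lambda\lambda^2\rho^2\ln(1/\lambda))$.

Group the remaining terms as $d\le k'<2d$, with $d$ dyadic and $1\le d<\lambda^2m$. The function $\sum_{k<2d}\beta_k$ is monotone on the interval, is at most $M\rho$, and has integral at most $2d$. The same holds at the other end. By (9), the absolute values of the integrals in one group sum to $O(N_\lambda(d+\lambda\rho\sqrt m))$. Each of them is $O(\lambda\rho\sqrt{m/d})$. The group therefore contributes at most
$$CN_\lambda\big(\lambda\rho\sqrt{d/m}+\lambda^2\rho^2/\sqrt d\big).$$
Summing over $d$ proves (10).

*Step 3: alternate indices.* Fix scales $\lambda_1,\dots,\lambda_r$. Let $J$ be either the set of odd indices or the set of even indices in $[r]$. We show that
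$$[h^{\lambda_1},\dots,h^{\lambda_r}]^2\le C^r\prod_{j=1}^rN_{\lambda_j}\prod_{j\in J}\lambda_j^2\ln(1/\lambda_j).\tag{11}$$

Call the $s$ indices outside $J$ *anchors*, and fix their ranks $k_j$ and labels $i_j$. The anchor values $V_{k_j}$ cut $[0,1]$ into gaps $t=0,\dots,s$. Gap $t$ has a random length $z_t$ and contains a fixed number $n_t$ of points, with $\sum_tn_t=M-s$. Put $\rho_t=n_t/(Mz_t)$.

Given the anchor values, the points in the gaps are independent and uniform. Different indices of $J$ lie in different gaps. We apply Minkowski's inequality to the expectation over the anchor values, and then (10) in each of these gaps. This bounds the sum of squares over the ranks and labels of $J$, multiplied by $m^{-|J|}$, by
$$E^2\prod_{j\in J}CN_{\lambda_j}\lambda_j^2\ln(1/\lambda_j),\qquad E=\mathbb E\Big[\prod_{j\notin J}\big|h_{i_j}^{\lambda_j}(V_{k_j})\big|\prod_{t=0}^s(1+\rho_t)\Big].\tag{12}$$

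Let $\phi_n(u)=e^{-u}u^n/n!$ for $u\ge0$, with $\phi_n(u)=0$ for $u<0$ and $\phi_{-1}=0$. For $n\ge0$, the function $\phi_n$ is a unimodal probability density with maximum $O((n+1)^{-1/2})$. By Stirling's formula, the joint density of the anchor values is
$$M!\prod_t\frac{z_t^{n_t}}{n_t!}\le3\sqrt M\,M^s\prod_t\phi_{n_t}(Mz_t).$$
Moreover, $(1+\rho_t)\phi_{n_t}(Mz_t)=(\phi_{n_t}+\phi_{n_t-1})(Mz_t)$.

Choose a gap with the most points. It has $n_t+1\ge M/(s+1)$, so its factor is $O(\sqrt{(s+1)/M})$. We replace the factor by this bound, which cancels $\sqrt M$.

Assign to each anchor $j$ the adjacent gap on the side away from the chosen gap, and let $n(j)$ be the number of points in it. Integrate out the anchors one at a time, starting next to the chosen gap and moving outward. When its turn comes, each anchor appears in only one remaining gap factor, the one assigned to it. By (9), its integral is a $b_j$-bounded vector in the label $i_j$, uniformly in the other anchors, where
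$$b_j=1+\lambda_j\sqrt{m/(n(j)+1)}.$$
Thus $E\le C^r\prod_{j\notin J}b_j$, and the sum of $E$ over the anchor labels is at most $C^r\prod_{j\notin J}N_{\lambda_j}b_j$. Consequently, the sum of $E^2$ over the anchor labels is at most $C^r\prod_{j\notin J}N_{\lambda_j}b_j^2$.

The anchor ranks are determined by the index of the chosen gap and the numbers $n(j)$. Since $\lambda_j^2\ln M\lesssim1$,
$$\sum_{n(j)=0}^Mb_j^2\lesssim M+\lambda_j^2m\ln M\lesssim m.$$
Summing (12) over the anchor labels and ranks, and dividing by $m^s$, proves (11).

*Step 4: summing the scales.* Take the geometric mean of (11) over the two choices of $J$:
$$[h^{\lambda_1},\dots,h^{\lambda_r}]^2\le\prod_jCN_{\lambda_j}\lambda_j\sqrt{\ln(1/\lambda_j)}\le\prod_jC\lambda_j^{0.04}.$$
By the triangle inequality and bounded convergence, $[h,\dots,h]\le(C\sum_\lambda\lambda^{0.02})^r$. The sum runs over dyadic $\lambda\lesssim(\ln m)^{-1/2}$, so it is $O((\ln m)^{-1/100})$. ∎

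### A.5 Completing the proof

For $m\ge m_0$, Claims 13 and 14 give $\|L_j\|\le4^{-j}(\ln m)^{-j/200}$ for all $j\ge1$. Hence $L_{>r}=\sum_{j>r}L_j$ satisfies $\|L_{>r}\|^2\le(\ln m)^{-(r+1)/100}$.

The function $L_S$ depends only on the positions of the items in $S$, and $|L_S|\le m^{|S|}$. So $|\langle L-1,L_S\rangle|\le2m^{|S|}\Delta_r$ when $|S|\le r$. Summing over $S$,
$$\|L-1\|^2\le4m^{2r}\Delta_r+\|L-1\|\,\|L_{>r}\|\le4m^{2r}\Delta_r+\tfrac12\|L-1\|^2+\tfrac12\|L_{>r}\|^2.$$
Rearranging gives the theorem. ∎

## B Proof of Theorem 5

Suppose $d_{\rm TV}(P,\mathcal U)>\epsilon$, and put $\eta=\epsilon^2m^{-2r}/8$. We claim that $\Delta_r>\eta$. This is immediate if $r=m$. Otherwise $m\ge m_0$ and $r\ge200T$. If $\Delta_r\le\eta$, then $\Delta_{13}\le m^{-12}$, and Theorem 4 gives $\chi^2(P)\le2\epsilon^2$. This contradicts $\chi^2(P)>4\epsilon^2$.

A set of $r$ items has at most $m^r$ cells. So some cell deviates from its uniform probability by more than $2\eta m^{-r}=\tau$. Under $\mathcal U$, no cell deviates. The algorithm is therefore correct whenever all estimates are accurate.

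By Hoeffding's inequality, $O(\tau^{-2}\ln(2m^{2r}/\delta))$ samples suffice for this. Finally, $r=O(T)$ and $1/\epsilon\le m^T$, which gives the stated bounds. ∎

*Mallows alternatives.* A Mallows model with spread $\phi$ gives every ranking probability at least $\phi^{\binom m2}/m!$. Its distance from $\mathcal U$ is thus at most $m^2(1-\phi)/2$. Two items adjacent in the central ranking appear in that order with probability $1/(1+\phi)$, so $\Delta_2\ge(1-\phi)/4$. Hence an $\epsilon$-far Mallows model has $\Delta_r\ge\epsilon/(2m^2)>\eta$, and the test rejects it as well.

## C Proof of Theorem 6

Let $m\ge m_0$, and let $q=2^h$ with $2\le q\le\ln m$. We index $q$ special items by the leaves $v\in\{0,1\}^h$ of a binary tree. Formula (2) holds for any densities $1+g_i$ on $[0,1]$, and we do not impose (1) here.

**Claim 15.** *There are explicit trigonometric polynomials $g_v:[0,1]\to[-1,1]$, of mean zero and degree at most $m$, with the following property. Give the items of $S=\{i_v\}$ the densities $1+g_v$, and give all other items uniform scores. The resulting model $P_S$, with density $L$, satisfies*
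$$\max_\pi|L-1-L_S|\le e^{-\ln^3m},\qquad d_{\rm TV}(P_S,\mathcal U)>(\ln m)^{-30qh}.$$
*Both bounds remain true if one $g_v$ is halved.*

*Proof.* Put
$$R=\lceil\ln^4m\rceil,\qquad\gamma_\ell=R^{-2\ell-1},\qquad\omega_\ell=\lceil\sqrt m\,\rceil R^\ell,\qquad d=R/\gamma_h^2=R^{4h+3}.$$
Then $d=m^{o(1)}$, and $\omega_\ell=m^{1/2+o(1)}$ for $\ell\le h$.

The root has frequency $0$. A node $u$ of depth $\ell-1$ with frequency $\nu_u$ has children with frequencies $\nu_{u0}=\omega_\ell$ and $\nu_{u1}=\nu_u-\omega_\ell$. So $\nu_u$ is the sum of the frequencies of the leaves below $u$. At depth $\ell\ge1$ we have $\omega_\ell/2\le|\nu_u|\le2\omega_\ell$.

For a leaf $v$, define
$$x_v=\tfrac12+\sum_{\ell=1}^hv_\ell\gamma_\ell,\qquad B_v(x)=\cos^{2d}\big(\pi(x-x_v)\big),\qquad g_v(x)=B_v(x)\cos(2\pi\nu_vx).$$
Inside trigonometric functions and exponentials, $\pi$ is the usual constant. The bump $B_v$ has degree $d$, and the absolute values of its Fourier coefficients sum to 1. Since $|\nu_v|>d$, the function $g_v$ has mean zero. Consecutive leaves that first differ in coordinate $\ell$ have centers at distance between $0.9\gamma_\ell$ and $\gamma_\ell$.

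Let $k_v$ be the position of item $i_v$. For $s\in\{-1,0,1\}^q$, put
$$\Phi_s=\mathbb E\prod_{v:\,s_v\ne0}B_v(U_{k_v})\,e^{2\pi\mathrm i\,s_v\nu_vU_{k_v}}.$$
Then $L=\sum_s2^{-|\operatorname{supp}s|}\Phi_s$, and $L_S$ consists of the terms with full support.

*Nonconstant $s$.* We show that $|\Phi_s|\lesssim e^{-cR}$ unless all entries of $s$ are equal.

Suppose first that $|k_v/m-x_v|>\gamma_h/5$ for some $v$ in the support. Except with probability $2e^{-c\gamma_h^2m}$, we have $|U_{k_v}-x_v|\ge\gamma_h/10$. In that case $B_v(U_{k_v})\le e^{-cd\gamma_h^2}=e^{-cR}$, as required.

Otherwise, expand the bumps in Fourier series. It suffices to bound $\mathbb E\exp(2\pi\mathrm i\sum_v\xi_vU_{k_v})$, where $|\xi_v-s_v\nu_v|\le d$ and $\xi_v=0$ off the support. In terms of the uniform spacings $Z_1,\dots,Z_{m+1}$,
$$\sum_v\xi_vU_{k_v}=\sum_t\Xi_tZ_t,\qquad\Xi_t=\sum_{v:\,k_v\ge t}\xi_v.$$
Here $|\Xi_t|\le m^{0.6}$, and $\Xi_t=0$ for $t>2m/3$.

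Let $u$ be a deepest node below which $s$ is not constant, and let $\ell$ be its depth. Then $s$ takes two different constant values $s',s''$ below the two children of $u$. The sum of $s_v\nu_v$ over the leaves below $u$ is $(s'-s'')\omega_{\ell+1}+s''\nu_u$. So the sum of $\xi_v$ over these leaves has absolute value at least $\omega_{\ell+1}/2$.

All other centers lie at distance at least $0.9\gamma_\ell$ from the interval spanned by the centers below $u$. On each side of this interval there are therefore $n=\lfloor\gamma_\ell m/3\rfloor$ consecutive indices $t$ on which $\Xi_t$ is constant. The two constants differ by the sum just estimated. Hence one of them, say $\Xi$, satisfies $|\Xi|\ge\omega_{\ell+1}/4$.

Pair these $n$ spacings with $n$ spacings of index $t>2m/3$. Condition on the sum of each pair and on all other spacings. The pairs then split their sums independently and uniformly. A pair with sum $\sigma$ contributes a factor of modulus
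$$\Big|\frac{\sin(\pi\Xi\sigma)}{\pi\Xi\sigma}\Big|\le\exp\big(-c\min\{1,\Xi^2\sigma^2\}\big).$$
Representing the spacings by normalized exponential variables shows that at least $n/2$ of the sums exceed $1/(4m)$, except with probability $O(e^{-cn})$. The expectation therefore has modulus at most
$$\exp(-cn\omega_{\ell+1}^2/m^2)+O(e^{-cn})\lesssim e^{-cR}.$$

The coefficients $2^{-|\operatorname{supp}s|}$ sum to $2^q\le m$. So the nonconstant $s$ contribute at most $e^{-\ln^3m}$ in total. This proves the first bound. It also shows that $L-1$ is within $e^{-\ln^3m}$ of $2^{1-q}\operatorname{Re}\Phi_{(1,\dots,1)}$.

*Constant $s$.* Consider the box of positions with $|k_v/m-x_v|\le1/d$ for all $v$. Its probability under $\mathcal U$ is at least $d^{-q}$. For positions in the box, with probability $1-o(1)$ every $U_{k_v}$ is within $2/d$ of $x_v$. Then $\prod_vB_v(U_{k_v})=1-O(q/d)$.

Take $\xi_v=\nu_v$. The frequencies sum to zero, so $\Xi_t=0$ before the first special item and after the last. Between consecutive leaves that first differ in coordinate $\ell$, the number $\Xi_t$ is a sum of at most one node frequency from each depth up to $\ell$. Hence $|\Xi_t|\le3\omega_\ell$ there. It follows that
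$$\operatorname{Var}\Big(\sum_t\Xi_tZ_t\Big)\le m^{-2}\sum_t\Xi_t^2\lesssim q\max_\ell\frac{\gamma_\ell\omega_\ell^2}{m}\lesssim\frac qR=o(1).$$
Therefore, uniformly on the box,
$$\operatorname{Re}\Phi_{(1,\dots,1)}=\cos\Big(\frac{2\pi\sum_v\nu_vk_v}{m+1}\Big)+o(1).$$

As one $k_v$ runs through its $m^{1-o(1)}$ values, the phase advances in equal steps of size $m^{-1/2+o(1)}$. So the cosine is at least $1/2$ on at least a quarter of the box. This gives $d_{\rm TV}(P_S,\mathcal U)\ge2^{-q-3}d^{-q}$.

Halving one $g_v$ halves the main term and does not increase the error bound. In both cases the distance is at least $2^{-q-4}d^{-q}>(\ln m)^{-30qh}$. ∎

We now hide $S$. Take disjoint groups of $\lfloor m/q\rfloor$ items, one group for each leaf. Let $\mathcal S$ be the family of sets that contain one item from each group. Then $m^{0.9q}\le|\mathcal S|\le m^q$.

Given $b\in\{\pm1\}^m$, let $\mathcal K(b)$ be the following random ranking. Item $i$ of group $v$ draws its score from the density $1+b_ig_v$, and ungrouped items draw uniform scores. If $b$ has density $1+\alpha\prod_{i\in S}b_i$ with $S\in\mathcal S$, then the scores have joint density $1+\alpha\prod_vg_v(X_{i_v})$. Hence
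$$\mathcal K(b)\ \text{ has density }\ 1+\alpha L_S\ \text{ with respect to }\mathcal U.\tag{13}$$

**Claim 16.** *For every $a:\mathbb S_m\to[-1,1]$, the average of $|\mathbb E_{P_S}a-\mathbb E_{\mathcal U}a|$ over $S\in\mathcal S$ is at most $2|\mathcal S|^{-1/2}$.*

*Proof.* By (13), $\langle a,L_S\rangle$ is the Fourier coefficient at $S$ of the function $b\mapsto\mathbb E\,a(\mathcal K(b))$, which is bounded by 1. By Parseval and Cauchy–Schwarz, its average absolute value is at most $|\mathcal S|^{-1/2}$. The error term in Claim 15 adds at most $e^{-\ln^3m}\le|\mathcal S|^{-1/2}$. ∎

To prove Theorem 6, choose a power of two $q$ with $20r\le q<40r$. Apply Claim 16 to the indicator of each $r$-cell, and sum over the cells. Some $S$ then has
$$\Delta_r(P_S)\le2m^{2r}m^{-9r}\le m^{-6r}.$$
The lower bound on the distance is given by Claim 15. ∎

## D Proof of Theorem 7

Normalize $P$ as in (1), and split $[0,1]$ into $k=\lceil4m^2/\epsilon\rceil$ equal intervals. Two scores share an interval with probability at most $m^2/(2k)\le\epsilon/8$. Flattening each density on these intervals thus changes the ranking law by at most $\epsilon/8$. Rounding the interval probabilities to multiples of $1/\lceil8mk/\epsilon\rceil$ costs at most another $\epsilon/8$. We obtain an $\epsilon/4$-cover $\mathcal C$ of the class, with $\ln|\mathcal C|=O(m^3\epsilon^{-1}\ln(m/\epsilon))$.

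For $Q\in\mathcal C$, let $A_Q=\{\pi:Q(\pi)>1/m!\}$. With $\hat P$ the empirical distribution of $n$ samples, put
$$Y=\max_{Q\in\mathcal C}\big(\hat P(A_Q)-\mathcal U(A_Q)\big).$$
The population value of $Y$ is $0$ under $\mathcal U$, and at least $\epsilon/2$ if $P$ is $\epsilon$-far. Its sensitivity is $1/n$.

The tester rejects when $Y+\mathrm{Lap}(1/(n\epsilon_0))>\epsilon/4$. This is $\epsilon_0$-DP [6]. For the stated $n$, Hoeffding's inequality, a union bound over $\mathcal C$ and the Laplace tail show that the sampling error and the noise are both below $\epsilon/8$ with probability at least $2/3$. ∎

## E Proof of Theorem 8

*Upper bound.* Assign $O(\tau^{-2}\epsilon_0^{-2}\ln(2m^{2r}/\delta))$ users to each cell of Algorithm 1. Each user reports the indicator of that cell, flipped with probability $1/(1+e^{\epsilon_0})$. This is $\epsilon_0$-LDP. The debiased reports are bounded by $O(1/\epsilon_0)$, so Hoeffding's inequality gives the accuracy required in Appendix B.

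*Lower bound.* Let $q=2^h$ be the largest power of two with $30qh\le T-2$. In the stated range of $\epsilon$, we have $2\le q\le\ln m$ and $q=\Theta(T/\ln T)$. By Claim 15, every $P_S$ is $\epsilon$-far from $\mathcal U$.

Consider a protocol with $n$ users. Each message depends only on the earlier messages and on its sender's ranking and randomness. So the probability of a transcript $z$ factorizes as
$$a_0(z)\prod_{j=1}^na_j(z,\pi_j).$$
For continuous messages, read densities for probabilities. Fix a possible transcript $z$, and normalize so that $\mathbb E_{\mathcal U}a_j(z,\cdot)=1$. Privacy gives $|a_j-1|\le e^{\epsilon_0}-1\le2\epsilon_0$.

The ratio of the probabilities of $z$ under $P_S$ and under $\mathcal U$ is
$$\prod_j\mathbb E_{P_S}a_j\ge1-\sum_j\big|\mathbb E_{P_S}a_j-1\big|.$$
By Claim 16, its average over $S$ is at least $1-4n\epsilon_0|\mathcal S|^{-1/2}$. This holds for every $z$. So the transcript law for a random $S$ is within $4n\epsilon_0|\mathcal S|^{-1/2}$ of the null law in total variation.

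A tester needs this distance to be at least $1/3$. Hence $n\ge m^{0.45q}/(12\epsilon_0)$. ∎

## F Proof of Theorem 10

Suppose that a polynomial-time tester exists. It also works for any larger distance, so we may replace $\epsilon$ by $\max\{\epsilon,1/m\}$. Choose $q$ as in Appendix E. Then $q\to\infty$ and $q\le\ln m$. By repetition, reduce the error probability of the tester to $m^{-2}$.

Given samples $b$ as in Assumption 9, repeat the following $10m$ times. Choose the $q$ groups at random, convert fresh samples into rankings $\mathcal K(b)$, and run the tester. Report a parity if some run rejects.

The densities are explicit trigonometric polynomials of degree at most $m$. So $\mathcal K(b)$ can be sampled in polynomial time, up to total variation error $2^{-m}$.

If $b$ is uniform, the rankings are uniform, and all runs accept with probability $1-o(1)$.

Otherwise, in each run the hidden set $S$ has one item in every group with probability at least
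$$q!\,\big(\lfloor m/q\rfloor/m\big)^q\ge e^{-q}/2\ge1/(2m).$$
So with probability at least $1-e^{-5}$ this happens in some run. By (13), the rankings in that run have density $1+\frac12L_S$. By Claim 15 with one $g_v$ halved, this law is within $e^{-\ln^3m}$ of an independent-score model that is $\epsilon$-far from uniform. The tester draws only polynomially many samples, so it rejects with probability $1-o(1)$.

This contradicts Assumption 9. ∎
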